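# Inapproximability and Counting Hardness for Credal Polytrees under Epistemic Irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credal networks are Bayesian networks whose conditional probabilities are only known to lie in given sets. Under strong independence, inference has a fully polynomial approximation scheme when the treewidth and the number of states are bounded, and an exact polynomial algorithm on binary polytrees. Whether either result holds under epistemic irrelevance has been open. We answer both questions. First, on polytrees with a bounded number of states, it is EXPTIME-hard to decide whether an upper marginal probability is exponentially close to 0 or to 1. This holds without evidence and for arbitrarily small local sets. It excludes polynomial-time approximation unconditionally. The proof shows that no-signaling games remain EXPTIME-hard when the players stand on a line, exchange constantly many bits with the referee, and are tested only against nearby players. Second, exact inference on binary polytrees is #P-hard.

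## 1. Introduction

A Bayesian network on a directed acyclic graph $G=(V,E)$ attaches a finite random variable $X_v$ to each vertex and has the law
$$p(x)=\prod_{v\in V}p(x_v\mid x_{\pi_v}),\tag{1.1}$$
where $\pi_v$ is the set of parents of $v$. The factors are estimated or elicited, and are rarely known exactly. A *credal network* [3] replaces each distribution $p(\cdot\mid x_{\pi_v})$ by a polytope $K_v(x_{\pi_v})$ of distributions, called a *local set* and given by its rational extreme points. Inference means finding the extreme values of a probability over all compatible joint laws.

**A. Inference in credal networks.** Two notions of compatibility are standard. *Strong independence* admits mixtures of the networks (1.1) with factors in the local sets. *Epistemic irrelevance* also allows dependencies that the graph omits. It admits the set $\mathcal E$ of all laws $P$ such that, for every $v$,
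$$P(X_v=\cdot\mid x_{\mathrm{nd}(v)})\in K_v(x_{\pi_v})\qquad\text{whenever }P(x_{\mathrm{nd}(v)})>0.\tag{1.2}$$
Here $\mathrm{nd}(v)$ consists of the vertices other than $v$ that are not descendants of $v$ [3, 4]. For a binary variable $F$, the *upper probability* is
$$\overline P(F=1)=\max_{P\in\mathcal E}P(F=1).$$

A *polytree* is a directed graph without undirected cycles. Strong independence has an exact polynomial algorithm on binary polytrees [6]. It also has a fully polynomial approximation scheme for bounded treewidth and a bounded number of states [15]. Mauá, de Campos, Benavoli and Antonucci [13, Section 1] record the analogues of both results under epistemic irrelevance as open. Positive answers were plausible, since on trees epistemic irrelevance is the easier notion: inference is polynomial [5], whereas under strong independence it is NP-hard [13].

**B. Mathematical results.** Both answers are negative.

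**Approximate inference (bounded number of states).** There is a constant $\kappa$ such that, on polytrees with in-degree at most two and at most $\kappa$ states per variable, it is EXPTIME-hard to distinguish
$$\overline P(F=1)\ge 1-2^{-n}\qquad\text{from}\qquad \overline P(F=1)\le 2^{-n}.$$
The network has size polynomial in $n$; see Theorem 2.1. The same holds for binary networks of bounded treewidth.

**Exact inference (two states).** On binary polytrees, computing $\overline P(F=1)$ is #P-hard, even when only roots are imprecise; see Theorem 5.1.

**C. Games on a line.** Condition (1.2) makes a precise root independent of its non-descendants. If roots are read as questions and their imprecise children as answers, this is the no-signaling condition of a many-player game. No-signaling games can verify exponential-time computations [11]. However, these games use long, correlated questions. A polytree with few states supplies short, independent questions, and a referee with constant memory. The questions of interest then occur with exponentially small probability, and the gap is lost.

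We recover the gap by making every test local. If a no-signaling strategy passes local tests on random questions, it passes them on *every* question tuple, with only a polynomial loss. The difficulty is to give the honest players a strategy that is no-signaling on all tuples, including meaningless ones. We use $m+2$ players to hold a path of $m$ edges. Two spare players suffice to deform the path step by step and so run a computation. They are too few to hold two inequivalent paths at once, which would permit signaling.

**D. Related work.** The closest results are those of [13, 14]: inference under epistemic irrelevance is NP-hard on ternary polytrees and $\mathrm{NP}^{\mathrm{PP}}$-hard in general. Their reductions use networks on which the two notions agree. They therefore cannot give hardness in the settings covered by [6, 15]. The exponential-size linear program for (1.2) is described in [3, 4].

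Our starting point is the no-signaling proof system of Kalai, Raz and Rothblum [11]; see [10] for systems with few provers. Several ingredients are adapted from other work:

- Sharing a function value among no-signaling players is standard [2].
- Randomizing a product of group elements is due to Kilian [12].
- Goldmann and Russell [8] showed that equations over non-abelian groups express NP-complete problems.
- Our simulation of a machine by single-vertex changes follows Wrochna [16].
- The last step of Theorem 5.1 follows the hardness proof for the Khintchine constant in [9].

Theorem 2.2 is a no-signaling counterpart of the hardness of quantum systems on a line [1].

**E. Organization.** Section 2 derives inapproximability from a theorem on games. The game is constructed in Section 3 and analyzed in Section 4. Section 5 treats binary polytrees, and Section 6 lists remaining questions. Appendix A states the cited results that we use.

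## 2. Approximate Inference for Credal Polytrees

In this section we state the main theorem and reduce it to a statement about games.

**Notation.** In a game with $M$ players, a *strategy* $p(a\mid q)$ gives a law for the answers $a=(a_1,\dots,a_M)$ for each question tuple $q=(q_1,\dots,q_M)$. It is *no-signaling* if, for every $k$, the law of $(a_j)_{j\ne k}$ does not depend on $q_k$. By changing one question at a time, the joint law of any set of answers then depends only on the corresponding questions.

A *line game* has questions in $\{0,1\}^b$ and answers in the symmetric group $S_3$, with identity $e$. For each window of 22 consecutive players it has a test, which is a predicate of their questions and answers. The players win if all tests pass.

**Theorem 2.1.** *There is an absolute constant $\kappa$ with the following property. Fix a rational $\delta\in(0,1]$ and a language $\mathcal L\in\mathrm{EXPTIME}$. From an input $w$ of length $n$, one can compute in polynomial time a credal network with a binary variable $F$ such that:*

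*(a) **Structure.** The graph is a polytree of in-degree at most two. Each variable has at most $\kappa$ states, and each local set has total variation diameter at most $\delta$.*

*(b) **Gap.** If $w\in\mathcal L$, then $\overline P(F=1)\ge1-2^{-n}$. If $w\notin\mathcal L$, then $\overline P(F=1)\le2^{-n}$.*

*Remark.* By the time hierarchy theorem, no deterministic polynomial-time algorithm approximates these upper probabilities within a fixed additive error below $1/2$, or within a constant factor. Passing to the event $F=0$ gives the same conclusion for lower probabilities. The class EXPTIME is optimal, since (1.2) defines a linear program of exponential size.

**Theorem 2.2 (Games on a line).** *There is an absolute constant $b$ with the following property. For every $\mathcal L\in\mathrm{EXPTIME}$, one can compute from $w$, in polynomial time, a line game and a number $\eta_0\ge1/\mathrm{poly}(n)$ such that:*

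*(a) **Completeness.** If $w\in\mathcal L$, some no-signaling strategy wins with probability one on every question tuple.*

*(b) **Soundness.** If $w\notin\mathcal L$, every no-signaling strategy loses with probability at least $\eta_0$ on some question tuple.*

*Proof of Theorem 2.1.* Take the game of Theorem 2.2, and let $M$ be its number of players.

**Step 1: Random questions.** Let $w\notin\mathcal L$ and fix a no-signaling strategy. On some question tuple, some test fails with probability at least $\eta_0/M$. This probability depends only on the 22 questions in the test's window. On uniform questions, the strategy therefore loses with probability at least
$$\varepsilon=2^{-22b}\eta_0/M.$$

**Step 2: The network.** Place $N=\lceil n/\varepsilon\rceil$ copies of the game in a row. Choose a polynomially bounded $T\ge1$ with $NM(1-\delta)^T\le2^{-n}$. Each player $k\le NM$ gets a uniform root $Q_k$ and a chain
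$$Q_k\to A_{k,1}\to\cdots\to A_{k,T}.$$
The chain variables take values in $\{0,1\}^b\times(S_3\cup\{\bot\})$. A root value $q$ is identified with $(q,\bot)$. If the parent is $(q,a)$ with $a\ne\bot$, the child copies it. If the parent is $(q,\bot)$, the local set consists of all laws with mass $1-\delta$ on $(q,\bot)$ and mass $\delta$ on $\{q\}\times S_3$. The answer of player $k$ is the second coordinate of $A_{k,T}$, with $\bot$ read as $e$.

A deterministic variable $Z_k$ has parents $A_{k,T}$ and, for $k>1$, $Z_{k-1}$. It stores the last 22 question–answer pairs and whether a test has failed so far. Finally, $F$ is a child of $Z_{NM}$ indicating that no test has failed. This proves (a).

**Step 3: The case $w\in\mathcal L$.** Draw independent uniform questions. Independently in each copy, draw answers $a_k$ from the winning strategy. Give each chain variable an independent coin of bias $\delta$, and move chain $k$ from $\bot$ to $a_k$ at its first successful coin.

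This law satisfies (1.2). The non-descendants of $Q_k$ are functions of the other players' questions, answers and coins. By no-signaling, they are independent of $Q_k$. The non-descendants of $A_{k,t}$ are independent of its coin, so its conditional law lies in its local set. All chains leave $\bot$ with probability at least $1-2^{-n}$, and then $F=1$.

**Step 4: The case $w\notin\mathcal L$.** Let $P\in\mathcal E$. By (1.2), each $Q_k$ is uniform and independent of the collection of all other roots and chains. Condition on the roots and chains of the first $j-1$ copies. The questions of copy $j$ remain uniform, and the law of its answers given its questions is no-signaling. By Step 1, this copy is won with conditional probability at most $1-\varepsilon$. Hence $P(F=1)\le(1-\varepsilon)^N\le2^{-n}$. ∎

### 2.1. Binary networks of bounded treewidth

**Corollary 2.3.** *The gap in Theorem 2.1(b) can also be obtained with binary networks whose treewidth is bounded by an absolute constant.*

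*Proof.* Represent $Q_k$ by $b$ uniform root bits. Represent the answer by three bits, decoded by a fixed surjection onto $S_3$. Each has the bits of $Q_k$ as parents and an unrestricted local set. Let $Z_k$ be the conjunction of $Z_{k-1}$ and the test ending at player $k$, if there is one, and put $F=Z_{NM}$.

Ordering the variables by player gives the moral graph bounded bandwidth, and so bounded treewidth. The winning strategy gives a law in $\mathcal E$ as in Step 3. Step 4 applies after changing the question bits one at a time. ∎

## 3. No-Signaling Games on a Line

In this section we construct the game of Theorem 2.2. It suffices to treat one fixed EXPTIME-complete language $\mathcal L$, so all alphabet sizes below are absolute constants. Fix an input $w$ and the verifier of Theorem A.1. We use *prover* for that proof system and *player* for the line game.

### 3.1. Equations in $S_3$

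Let $\tau_0,\tau_1,\tau_2$ be the transpositions and $\omega$ a 3-cycle. For each random string $r$ of the verifier, apply Fact A.2 to its acceptance predicate. Use the transpositions as colors. Give each vertex $v$ of the resulting graph a variable $z_v$, except that the precolored vertices are constants. Let $E_r$ be the system
$$z_v\,y_v^{-1}\tau_0\,y_v=e\quad\text{for each vertex }v,\qquad z_vz_{v'}\,y_{vv'}^{-1}\,\omega\,y_{vv'}=e\quad\text{for each edge }vv',$$
where the $y$'s are new variables. We call the left-hand sides *relators*.

The first equations say that each $z_v$ is a transposition. The second say that adjacent transpositions differ. Let $z_{i,t}$ be the *answer variable* for bit $t$ of prover $i$. The restrictions of the solutions of $E_r$ to the answer variables are then exactly the tuples $(\tau_{a_{i,t}})$ for which the verifier accepts $a$.

Each variable receives a binary *name*. All names begin with 0 and have the same polynomial length.

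- The name of $z_{i,t}$ encodes $(i,t,q_i(r))$. Thus it depends on $r$ only through the question to prover $i$.
- The name of any other variable encodes $r$ and the index of the variable.

A further bit distinguishes the two kinds. For a nonempty binary string $u$, let $\bar u$ be $u$ with its first bit flipped. We write the inverse of the variable named $u$ as $\bar u$.

We write these objects on a tape over $\{0,1\}\sqcup S_3$, with $e$ as the blank. An *item* is a maximal run of bits or a non-blank group symbol. A *slot* is an item with ten blanks on each side. The *master tape* $x^r$ begins and ends with at least 20 further blanks. Between these margins it lists, one item per slot:

1. the names of the variables of $E_r$, with the answer variables first and in a fixed order;
2. the names of their inverses;
3. all relators of $E_r$, written out.

Let $m_0=\mathrm{poly}(n)$ bound the length needed for every $r$. All tapes are padded with blanks to a length $m\ge m_0$, chosen next.

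Let $\mathcal R$ be the set of tapes over $\{0,1\}\sqcup S_3$, blank after cell $m_0$, whose items form either a pair $u\bar u$ or a relator of some $E_r$. Membership in $\mathcal R$ is decidable in polynomial time, because every relator contains a name that reveals $r$.

### 3.2. Configurations and rules

Take a deterministic one-tape machine working on cells $2,\dots,m-1$ and moving its head at every step. Its transition table may depend on the scanned position; this is how it reads $w$ and detects the ends. We require the following behavior.

> Started in state $s_0$ on cell $m-1$, with any tape, the machine halts in state $s_1$ on that cell after polynomially many steps. The final tape is blank if the initial tape is in $\mathcal R$. Otherwise it equals the initial tape.

No transition leaves $s_1$. For a large enough polynomial $m$, such a machine exists with constantly many states and a constant alphabet $\Theta\supseteq\{0,1\}\sqcup S_3$. It first scans the tape and returns if it sees any other symbol. Otherwise it decides membership on a second track, clears that track, and erases the tape if required.

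A *letter* is a pair consisting of a symbol of $\Theta$ and a type. The type is $\mathsf L$, $\mathsf R$, $\mathsf D$, a machine state $s$, or $*$. Letters of the last two kinds are *heads*. There are also two end letters, $\vdash$ and $\dashv$, with symbol $e$. A *configuration* is a word of $m$ letters with one of the type patterns
$$\vdash\mathsf L\cdots\mathsf L\;s\;\mathsf R\cdots\mathsf R\dashv\qquad\text{or}\qquad\vdash\mathsf L\cdots\mathsf L\;*\;\mathsf D\cdots\mathsf D\dashv,$$
where the runs may be empty. We call these *machine* and *sweep* configurations.

A *rule* $\alpha\beta\leftrightarrow\alpha'\beta'$ acts on cells $i,i+1$, with $2\le i\le m-2$. There are three kinds.

- *Sweep rules* are $(x,*)(y,\mathsf D)\leftrightarrow(x,\mathsf L)(y,*)$.
- *Step rules* are $(x,s)(y,\mathsf R)\leftrightarrow(x',\mathsf L)(y,s')$ for each right move of the machine, and $(y,\mathsf L)(x,s)\leftrightarrow(y,s')(x',\mathsf R)$ for each left move.
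- *Switch rules*, only for $i=m-2$, are $(y,\mathsf L)(x,*)\leftrightarrow(y,\mathsf L)(x,s)$ with $s\in\{s_0,s_1\}$.

### 3.3. A layered graph

The graph $\Lambda$ has layers $0,\dots,m$. Layer 0 is a single source, and layer $m$ is a single sink. Every other layer $i$ has two kinds of vertices.

- There is a *rule vertex* for each rule acting on cells $i,i+1$.
- An *ordinary vertex* consists of a pair of letters that occurs on cells $i,i+1$ of some configuration, a *height* in $\{0,\dots,9\}$, and a *tag*. The tag is empty or is a rule of layer $i+1$.

A vertex is *quiet* if it is ordinary and both its letters are $(e,\mathsf D)$. Only quiet vertices may have nonzero height. The *terminals* are the source, the sink, and the vertices of height 9.

Edges go from one layer to the next. The heights of their endpoints must differ by at most one. Subject to this condition, the edges are:

- from the source to all of layer 1, and from all of layer $m-1$ to the sink;
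- between ordinary vertices that agree on the letter of their common cell;
- into a rule vertex $\rho=(\alpha\beta\leftrightarrow\alpha'\beta')$, from ordinary vertices with tag $\rho$ and second letter $\alpha$ or $\alpha'$;
- from this $\rho$ to ordinary vertices with first letter $\beta$ or $\beta'$.

The edges between layers $i-1$ and $i$ form *link* $i$. Each edge carries a letter. In the four cases above, it is the end letter, the common letter, $\alpha$, and $\beta$, respectively.

A *path* always runs from left to right, and it spells a word of letters. Their symbols form its *tape word*. A path is *full* if it joins the source to the sink. A *flip* changes one vertex of a full path and leaves a full path.

The *flat path* of a configuration spells it using ordinary vertices of height zero with empty tags. The *raised path* of a tape $x$ is obtained from the flat path of the sweep configuration with tape $x$ and head on cell 2. Each vertex receives as its height the distance along the path to the nearest non-quiet vertex, capped at 9.

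Consider a master tape with any set of slots blanked. The padding gives its raised path two properties.

**(P1)** Both ends of every slot are terminals. The edges in a slot depend only on its position and content.

**(P2)** Consecutive terminals with no bit between them are at most 20 links apart.

### 3.4. The game

There are $M=m+2$ players. The question to player $k$ names an edge of link $k$ or of link $k-2$, whichever of these links exist. We say that the player *holds* this edge. Links have bounded size, so we can fix $b$ and map $\{0,1\}^b$ onto each player's possible edges. The requirements are:

**(C1)** Two players holding the same edge give the same answer.

**(C2)** If four players hold two paths of length two with the same endpoints, the ordered products of the answers along the two paths agree.

**(C3)** If players hold a path of at most 20 links between two terminals, and its tape word contains no bit, the ordered product of their answers equals the product of the group symbols in that word.

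Each instance of a requirement involves players in one window of 22. We have thus defined a line game, computable in polynomial time.

## 4. Mathematical Analysis of the Line Game

In this section we prove Theorem 2.2. The first lemma describes the paths of $\Lambda$. The second describes what the players can hold simultaneously.

**Lemma 4.1.**

*(a) Every full path spells a configuration. A path through a quiet vertex contains no step rule and, if full, spells a sweep configuration.*

*(b) A flip changes the spelled configuration by at most one rule.*

*(c) The flat paths of two configurations that differ by one rule are joined by at most six flips.*

*Proof.* (a) The first letter of either side of a rule is a head or has type $\mathsf L$. Only $\mathsf L$ or $\vdash$ can precede such a letter. The second letter is a head or has type $\mathsf R$ or $\mathsf D$. Only $\mathsf R$, $\mathsf D$ or $\dashv$ can follow such a letter. Hence a path has at most one rule vertex.

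The two sides of a rule fit the same surroundings, and the two type patterns are determined by their consecutive pairs. So a full path spells a configuration. No letter of type $\mathsf D$ can occur before or after a step rule, or in a machine configuration. This gives the remaining claims.

(b) Suppose $v$ is replaced by $v'\ne v$. They cannot both be rule vertices, because the tag of their common predecessor determines the rule. If both are ordinary, the letters on the adjacent edges are determined by the common predecessor and successor, so nothing changes.

Otherwise, say $v$ is the rule $\alpha\beta\leftrightarrow\alpha'\beta'$ and $v'$ is ordinary. The pair of $v'$ lies in $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$. For sweep and step rules, a mixed pair consists of two heads, or of $\mathsf L$ followed by $\mathsf R$ or $\mathsf D$. Such pairs occur in no configuration. For switch rules, $\alpha=\alpha'$. In every case the pair of $v'$ is a side of the rule.

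(c) Let the rule be in layer $i$. Set the tag in layer $i-1$, and flip layer $i$ to the rule vertex. Update the letters in layers $i-1$ and $i+1$. Then flip layer $i$ to the new pair and clear the tag. ∎

**Lemma 4.2.** *Let $\Gamma$ be the graph formed by the edges held by any set of players. Let $C$ be a connected component of $\Gamma$, ignoring directions.*

*(a) Each link contains at most two edges of $C$, and at most two links contain two.*

*(b) Some path in $C$, called a spine, meets every layer of $C$.*

*(c) If $C$ has a terminal in a layer $0<i<m$, all vertices of $C$ in layer $i$ are quiet.*

*Proof.* (a) Only players $i$ and $i+2$ can hold an edge of link $i$. The links met by $C$ are consecutive. Suppose link $i$ contains two edges of $C$. Then player $i+2$ is occupied, so link $i+2$ can use only player $i+4$. If $C$ meets that link, link $i+4$ can use only player $i+6$, and so on. Thus at most one link of each parity contains two edges of $C$.

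(b) Take an undirected walk without repeated vertices from the leftmost layer of $C$ to the rightmost. It crosses each link between them an odd number of times, and at most twice. So it crosses each exactly once.

(c) By (a), at most two edges of $C$ lie off the spine. Every vertex is therefore within distance two of the spine, and within distance four of the spine vertex in its own layer. Two vertices in one layer are thus within distance eight. If one has height 9, the other has positive height and is quiet. ∎

### 4.1. Completeness

*Proof of Theorem 2.2(a).* Let $w\in\mathcal L$.

**Step 1: Values of configurations.** We define a map $f$ from nonempty binary strings to $S_3$. On the name $(i,t,q)$ it is $\tau_a$, where $a$ is bit $t$ of the honest answer of prover $i$ to $q$. For each $r$, extend these values to a solution of $E_r$. The extensions do not conflict, since all other names contain $r$. Put $f=e$ on the remaining strings beginning with 0, and put $f(\bar u)=f(u)^{-1}$.

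For a word $x$ over $\Theta$, define $\mathrm{val}(x)$ as an ordered product. Each maximal run of bits $u$ contributes $f(u)$, each group symbol contributes itself, and every other symbol contributes $e$. Then
$$\mathrm{val}(x)=e\ \text{ for }x\in\mathcal R,\qquad \mathrm{val}(xy)=\mathrm{val}(x)\,\mathrm{val}(y)\ \text{ if $x$ ends with }e.\tag{4.1}$$

The *value* of a sweep configuration is $\mathrm{val}$ of its tape. The value of a machine configuration is $\mathrm{val}$ of the final tape if its run reaches $s_1$ on cell $m-1$, and $e$ otherwise.

Every rule preserves the value. Step rules do so because the machine is deterministic. The switch to $s_0$ does so by (4.1) and the specification of the machine. For the other rules it is immediate. By Lemma 4.1(b), flips preserve the value.

**Step 2: Values between terminals.** Let $C$ be as in Lemma 4.2, with terminals in layers $i<j$. Choose a path in $C$ from layer $i$ to layer $j$; a spine provides one. If $(i,j)=(0,m)$, let $U_C(i,j)$ be the value of its configuration. Otherwise, let $U_C(i,j)$ be $\mathrm{val}$ of its tape word. Put $U_C(i,i)=e$.

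We show that the choice of path does not matter. By Lemma 4.2(a), two choices differ in at most two links. If they are full, they therefore differ in at most one vertex, and Step 1 applies.

Otherwise, each path has a quiet endpoint by Lemma 4.2(c), and so contains no step rule. Sweep and switch rules do not change symbols. Hence a vertex common to the two paths gives them the same symbols on its adjacent links. Both tape words begin and end with $e$. If they differed at an interior link $k$, both endpoints of that link would differ. The paths would then differ in links $k-1$, $k$ and $k+1$, which is impossible.

Two properties follow. First, for terminal layers $i<j<k$ of $C$, a spine is quiet in layer $j$. Lemma 4.1(a) and (4.1) give
$$U_C(i,k)=U_C(i,j)\,U_C(j,k).\tag{4.2}$$
Second, let $C'\subseteq C$ be a component formed by fewer players, with terminals in layers $i\le j$. A path in $C'$ is a path in $C$, so
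$$U_{C'}(i,j)=U_C(i,j).\tag{4.3}$$

**Step 3: The strategy.** Given a graph $\Gamma$ of held edges, label its vertices randomly as follows.

- Each non-terminal $v$ receives an independent uniform label $\phi(v)\in S_3$.
- Each component $C$ with terminals receives an independent uniform $g_C\in S_3$. If $i$ is its first terminal layer, each of its terminals $v$ in layer $j$ receives $\phi(v)=g_CU_C(i,j)$.

A player holding the edge $v\to v'$ answers $\phi(v)^{-1}\phi(v')$. Products along paths telescope, which gives (C1) and (C2). By (4.2), the product along a path between terminals in layers $i<j$ is $U_C(i,j)$. Since $m>20$, this gives (C3).

It remains to prove no-signaling. Let $\Gamma'$ be formed by the edges of all players except $k$. On each component of $\Gamma'$, multiply all labels on the left by a new independent uniform group element. This does not change the answers of the players other than $k$.

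By (4.2) and (4.3), the terminals of each component $C'$ of $\Gamma'$ now have labels $g_{C'}U_{C'}(i',j)$, where $i'$ is its first terminal layer and the $g_{C'}$ are independent and uniform. Given all the multipliers and all the $g_C$, the non-terminal labels are still independent and uniform. The new labels therefore have exactly the law that our procedure assigns to $\Gamma'$. That law does not involve $q_k$. ∎

### 4.2. Soundness

*Proof of Theorem 2.2(b).* Let $w\notin\mathcal L$. Fix a no-signaling strategy that loses with probability at most $\eta$ on every question tuple.

**Step 1: One flip.** A *placement* of a full path gives its edge in link $i$ to player $i$ or $i+2$, using distinct players. In the *standard placement*, link $i$ goes to player $i$. By no-signaling, a placement determines the law of the product of the answers along the path, whatever the two unused players are asked.

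Suppose two placements occur within one question tuple, and (C1) or (C2) equates their products. Then the laws of these products are within $\eta$ in total variation. Call this a *move*.

A flip in layer $i$ can be carried out by moves, starting and ending in the standard placement:

1. For $k=m,m-1,\dots,i+2$, transfer link $k$ from player $k$ to the unused player $k+2$, by (C1).
2. Players $i+2$ and $i+3$ are now unused. Give them the new edges of links $i$ and $i+1$, and release players $i$ and $i+1$, by (C2).
3. For $k=i,i+1,\dots,m$, transfer link $k$ from player $k+2$ to the unused player $k$, by (C1).

Thus a flip changes the law of the product by at most $(2m+1)\eta$. From now on all placements are standard.

**Step 2: Tapes in $\mathcal R$.** A raised path reaches the corresponding flat path in at most $9m$ flips, by repeatedly lowering a highest vertex. For $x\in\mathcal R$, we can then sweep the head right, switch to $s_0$, run the machine, switch back to $*$, and sweep left. By Lemma 4.1(c), the raised path of $x$ is joined to the raised path of the blank tape by at most $B=\mathrm{poly}(n)$ flips.

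On the blank tape, (P2) and (C3) force the product to be $e$ whenever the players win. Therefore
$$\Pr[\text{the product along the raised path of $x$ is not }e]\le\big((2m+1)B+1\big)\eta.\tag{4.4}$$

**Step 3: The master tape.** Fix $r$ and place the raised path of $x^r$. Let $g_j$ be the product of the answers in slot $j$. Let $J$ be a set of slots whose items form a relator or a pair $u\bar u$. Blanking all other slots gives a tape $x\in\mathcal R$.

By (P1) and no-signaling, the joint law of $(g_j)_{j\in J}$ is the same for $x$ as for $x^r$. When the players win on $x$, every stretch outside these slots has product $e$, by (P2) and (C3). Hence (4.4) gives
$$\Pr\Big[\prod_{j\in J}g_j\ne e\Big]\le\eta':=\big((2m+1)B+2\big)\eta.\tag{4.5}$$

Apply (4.5) to each relator on the master tape. Also apply it to each name in the second and third parts of that tape, paired with the slot of its inverse in an earlier part. These are at most $2m$ sets. Moreover, when the players win on $x^r$, every slot containing a constant has that constant as its product.

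With probability at least $1-(2m+1)\eta'$, all these identities hold together. The pair identities make all occurrences of each variable and its inverse consistent. The relator identities then show that the products in the first part of the tape solve $E_r$.

**Step 4: A strategy for the provers.** On question $q$, prover $i$ controls the slots of its answer variables. It gives their players the edges for the names $(i,t,q)$, which is possible by (P1). It outputs 1 as bit $t$ if the corresponding product is $\tau_1$, and 0 otherwise. All remaining players receive fixed questions.

Different provers control disjoint, fixed sets of players, so this strategy is no-signaling. For every $r$, its slot products have the same joint law as on the master tape $x^r$. By Step 3, the verifier accepts with probability at least $1-(2m+1)\eta'$. Theorem A.1 now gives
$$\eta\ge\eta_0:=\frac1{2(2m+1)\big((2m+1)B+2\big)}.\qquad∎$$

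## 5. Exact Inference for Binary Polytrees

In this section we turn to two states per variable. The reduction uses a different feature of (1.2): imprecise roots may be weakly dependent on one another.

**Theorem 5.1.** *Computing $\overline P(F=1)$ to a requested number of bits, given in unary, is #P-hard under polynomial-time Turing reductions. This holds for binary polytrees of in-degree at most two in which only roots are imprecise.*

*Remark.* By bisection, comparing $\overline P(F=1)$ with a rational threshold is also #P-hard under Turing reductions.

*Proof.* Given positive integers $c_1,\dots,c_n$ and an integer $t$, counting the $x\in\{\pm1\}^n$ with $\sum_ic_ix_i=t$ is the #P-complete counting version of subset sum.

**Step 1: The network.** Put
$$W_0=|t|+1,\qquad W_i=W_{i-1}+c_i,\qquad \beta=(8n2^nW_n)^{-1}.$$
All variables take values $\pm1$. The roots $X_1,\dots,X_n,Y$ may have any mean in $[-\beta,\beta]$. The root $Z_0$ is precise, with mean $-t/W_0$. The variable $Z_i$ copies $X_i$ with probability $c_i/W_i$ and copies $Z_{i-1}$ otherwise. Finally, $F=Z_nY$. This graph is a polytree.

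The non-descendants of $Z_i$ include $X$, $Y$ and all earlier $Z_j$. Hence every $P\in\mathcal E$ satisfies
$$\mathbb E_P[F]=\mathbb E_P[h(X)Y],\qquad h(x)=\frac{\sum_ic_ix_i-t}{W_n}.$$

**Step 2: Two bounds.** Condition (1.2) gives $|\mathbb E_P[Y\mid X]|\le\beta$ and $P(x)\le((1+\beta)/2)^n$. Thus
$$\mathbb E_P[F]\le\beta(1+\beta)^n2^{-n}\sum_x|h(x)|.$$

Conversely, let $\sigma(x)\in\{\pm1\}$ be a sign of $h(x)$, and take
$$P(x,y)=2^{-n-1}\big(1+\beta y\sigma(x)\big).$$
Generate the other variables from their tables. Changing one coordinate of $(x,y)$ changes this probability by a factor of at most $(1+\beta)/(1-\beta)$. So each imprecise root has conditional mean in $[-\beta,\beta]$ given the others. Its remaining non-descendants are generated from those other roots and independent noise. Therefore $P\in\mathcal E$, and $\mathbb E_P[F]=\beta2^{-n}\sum_x|h(x)|$.

**Step 3: Counting.** The number $D(t)=\sum_x|\sum_ic_ix_i-t|$ is an integer and is at most $2^nW_n$. Since $(1+\beta)^n\le1+2n\beta$, Step 2 gives
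$$D(t)\le\frac{2^nW_n}{\beta}\big(2\overline P(F=1)-1\big)\le D(t)+\frac14.$$
Polynomially many bits of $\overline P(F=1)$ therefore determine $D(t)$. For an integer $s$, the expression $|s+1|+|s-1|-2|s|$ equals 2 if $s=0$ and vanishes otherwise. The required count is $\frac12\big(D(t+1)+D(t-1)-2D(t)\big)$. ∎

## 6. Conclusions

Neither the approximation scheme nor the binary polytree algorithm for strong independence extends to epistemic irrelevance. The first conclusion is unconditional, and the second holds unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

Two questions remain. The constant $\kappa$ in our construction is large, and we do not know the smallest number of states for which Theorem 2.1 holds. For binary polytrees, Theorem 5.1 uses exponentially narrow intervals. It leaves open both their approximability and their exact complexity between #P-hardness and EXPTIME.

## Appendix A. Background on Proof Systems and Colorings

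**Theorem A.1** (Kalai, Raz and Rothblum [11]). *Every $\mathcal L\in\mathrm{EXPTIME}$ has a one-round proof system with polynomially many provers and a polynomial-time verifier. On input $w$, the verifier draws a random string $r$, sends a question $q_i(r)$ to each prover $i$, and decides from $w$, $r$ and the answers. Questions and answers are bit strings of fixed polynomial lengths.*

*(a) If $w\in\mathcal L$, there are deterministic provers, each seeing only its own question, that are accepted for every $r$.*

*(b) If $w\notin\mathcal L$, every no-signaling strategy is accepted with probability at most $1/2$.*

The next statement combines the standard reductions from circuits to 3-SAT and from 3-SAT to 3-coloring [7].

**Fact A.2.** *From a Boolean circuit, one can compute in polynomial time a graph with one vertex for each input bit, three vertices precolored $0,1,2$, and further auxiliary vertices. The restrictions of its proper 3-colorings to the input vertices are exactly the 0/1 assignments accepted by the circuit.*

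## References

1. D. Aharonov, D. Gottesman, S. Irani, J. Kempe. The power of quantum systems on a line. *Comm. Math. Phys.* 287, 2009.
2. J. Barrett, S. Pironio. Popescu–Rohrlich correlations as a unit of nonlocality. *Phys. Rev. Lett.* 95, 2005.
3. F. G. Cozman. Credal networks. *Artificial Intelligence* 120, 2000.
4. J. De Bock. Credal networks under epistemic irrelevance. *Int. J. Approx. Reasoning* 85, 2017. arXiv:1701.08661.
5. G. de Cooman, F. Hermans, A. Antonucci, M. Zaffalon. Epistemic irrelevance in credal nets: the case of imprecise Markov trees. *Int. J. Approx. Reasoning* 51, 2010.
6. E. Fagiuoli, M. Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence* 106, 1998.
7. M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
8. M. Goldmann, A. Russell. The complexity of solving equations over finite groups. *Information and Computation* 178, 2002.
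9. P. Gopalan, N. Nisan, T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. *EC*, 2015.
10. D. Holden, Y. T. Kalai. Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE. *STOC*, 2020. arXiv:1910.02590.
11. Y. T. Kalai, R. Raz, R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. *STOC*, 2014. Full version: ECCC TR13-183.
12. J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.
13. D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci. On the complexity of strong and epistemic credal networks. *UAI*, 2013. arXiv:1309.6845.
14. D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci. Probabilistic inference in credal networks: new complexity results. *J. Artificial Intelligence Res.* 50, 2014.
15. D. D. Mauá, C. P. de Campos, M. Zaffalon. Updating credal networks is approximable in polynomial time. *Int. J. Approx. Reasoning* 53, 2012.
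16. M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. *J. Comput. System Sci.* 93, 2018.
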